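# LIPSCHITZIAN INVERSE MAPPINGS AND AN EXPONENTIAL LOWER BOUND FOR COMPUTING THEM AT FINITE PRECISION

Claude

*Autonomous unpublished manuscript*

The inverse mapping theorems of Kummer and Levy characterize when an equation has a locally unique solution that is Lipschitzian in the data. Their proofs rest on topology and give no way to find that solution. We show that, from function values of finite precision, there is no efficient way. For all large $K$ and all $n\ge K^3$ we construct random bijections of $\mathbb R^n$ that are Lipschitzian, together with their inverses, with constant $K^{O(1)}$. If these are evaluated with accuracy $2^{-K}$ within distance $2^K$ of the starting point, every randomized method needs $\exp(cn/K^2)$ evaluations to halve the residual. For volume-preserving bijections the lower bound persists for deterministic methods, while a randomized method succeeds with polynomially many evaluations of inverse-polynomial accuracy.

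*Key words.* Lipschitzian inverse mapping, strong regularity, hypomonotonicity, oracle complexity, Brouwer fixed point.

## 1. Introduction.

A multifunction $S:\mathbb R^n\rightrightarrows\mathbb R^n$ has a *Lipschitzian localization* near a point of its graph if it agrees there with a single-valued Lipschitzian mapping. It is *max hypomonotone* near that point if $S+rI$ is locally maximal monotone for some $r\ge0$. Every Lipschitzian mapping is max hypomonotone. The *strict derivative* $D_*S(\bar x|\bar y)$ is the multifunction whose graph consists of all limits of $(p'-p)/t$, where $p,p'\in\operatorname{gph}S$ tend to $(\bar x,\bar y)$ and $t\downarrow0$. These notions are linked by the following theorem.

**THEOREM 1.1** (Levy 2001, Theorem 1.3; Kummer 1991 for Lipschitzian mappings). *If $S$ is max hypomonotone near $(\bar x,\bar y)\in\operatorname{gph}S$, then $S^{-1}$ has a Lipschitzian localization near $(\bar y,\bar x)$ exactly when $0\in D_*S(\bar x|\bar y)(w)$ implies $w=0$.*

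The property characterized here is the strong regularity of Robinson (1980), a standard hypothesis in the analysis of algorithms. Its relation to the weaker Aubin property has been studied by Dontchev and Rockafellar (1996), Ma and Sun (2025), and Ouyang and Milzarek (2026). We ask whether strong regularity is by itself enough to make a solution computable.

The classical inverse mapping theorem is proved by an iteration that finds the solution. The existence assertion in Theorem 1.1 comes instead from Brouwer's invariance of domain, and Kummer (1988) showed that Newton's method can fail for Lipschitzian homeomorphisms. Known efficient methods use more structure, such as smoothness, monotonicity, or the Minty condition (Anagnostides et al. 2025). Brouwer fixed points take exponentially many evaluations to find (Hirsch, Papadimitriou and Vavasis 1989; Babichenko 2016; Rubinstein 2016). However, the instances behind those bounds hide the solution at the end of an exponentially long path, and they are far from having Lipschitzian inverses. When the inverse is Lipschitzian, every point is joined to the solution by a short path along which the residual decreases steadily. We show that this path does not help.

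We work in the most favorable case of Theorem 1.1. Let $\mathbb B_n$ be the Euclidean unit ball, and let $\mathcal F_n(\kappa)$ be the class of bijections $F:\mathbb R^n\to\mathbb R^n$ with $F(0)=0$ and
$$\kappa^{-1}|x-x'|\le|F(x)-F(x')|\le\kappa|x-x'|\qquad\text{for all }x,x'.$$
Fix a unit vector $z$. The equation $F(x)=z$ has exactly one solution, which lies in $\kappa\mathbb B_n$, and the residual at the origin is $1$.

A *$\delta$-oracle* for $F$ is a mapping $\tilde F$ with $\tilde F(0)=0$ and $|\tilde F-F|\le\delta$ everywhere. A *method with budget $N$* evaluates $\tilde F$ at no more than $N$ points of $\delta^{-1}\mathbb B_n$ and then returns a point of $\mathbb R^n$. It may choose its points adaptively, use randomness, and do unlimited computation between evaluations. Our main theorem is as follows.

**THEOREM 1.2.** *There are absolute constants $c,C,K_0>0$ with the following property. Let $K$ and $n$ be integers with $K_0\le K\le n^{1/3}$, and put*
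$$\kappa=K^C,\qquad\delta=2^{-K}.$$
*There is a random $F\in\mathcal F_n(\kappa)$, with a $\delta$-oracle $\tilde F$, such that every method with budget at most $\exp(cn/K^2)$ returns a point $x$ satisfying*
$$|F(x)-z|\ge1-\delta$$
*with probability at least $1-\exp(-cn/K^2)$.*

For comparison, searching a net of $\kappa\mathbb B_n$ halves the residual with $(8\kappa^2+1)^n$ evaluations. Three choices of $K$ show the range of the theorem.

- For fixed $K$, the constant $\kappa$ does not depend on the dimension, and halving the residual costs $\exp(\Theta(n))$ evaluations. This is the same order as for Brouwer fixed points.
- For $K=\lceil\log^2n\rceil$, the error is below every inverse polynomial, $\kappa$ is polylogarithmic, and the cost is $\exp(n^{1-o(1)})$.
- For $K=\lfloor n^{1/3}\rfloor$, the method receives about $n^{1/3}$ correct binary digits of each value and still needs $\exp(cn^{1/3})$ evaluations.

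In particular, no method has cost polynomial in $n$, $\kappa$ and $1/\delta$. Exponential lower bounds for inexact oracles are known in convex minimization (Singer and Vondrák 2015), but there the errors are at least an inverse power of the dimension.

Theorem 1.2 extends to exact values at points with $K$ binary places (Corollary 4.1) and to methods that use resolvents (Corollary 4.2). It does not cover exact values at arbitrary points, and we leave that case open.

Our second theorem shows that the obstacle for randomized methods is variation in the Jacobian determinant.

**THEOREM 1.3.** (a) *There is an absolute constant $C'$ such that, for all $n$ and all $\kappa,\Gamma\ge1$ and $\delta\le(2n\kappa\Gamma)^{-C'}$, some randomized method with budget $(2n\kappa\Gamma)^{C'}$ has the following property. If $F\in\mathcal F_n(\kappa)$ satisfies*
$$\operatorname{ess\,sup}|\det\nabla F|\le\Gamma\operatorname{ess\,inf}|\det\nabla F|,$$
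*then, given any $\delta$-oracle, the method returns $x$ with $|F(x)-z|\le1/2$ with probability at least $3/4$.*

(b) *Let $K,n,\kappa,\delta$ be as in Theorem 1.2. For every deterministic method with budget at most $\exp(cn/K^2)$ there are a volume-preserving $F\in\mathcal F_n(25\kappa^2)$ and a $\delta$-oracle for which the returned point satisfies $|F(x)-z|\ge1-\delta$.*

To prove Theorem 1.2 we build a bijection that sends every point a method can find almost into one hyperplane. If many auxiliary coordinates are squeezed toward a lattice, a vector can be stored in the gaps, which leaves its own coordinates nearly zero. A secret random shift of the lattice makes this work at any point chosen without knowledge of the shift, but the resulting values would reveal the shift. We therefore squeeze a second group of coordinates, using a shift that moves away from the input. This second squeeze fails only at approximate fixed points of an auxiliary mapping. The space freed by the secret squeeze records the moving shift, which keeps the construction invertible. The space freed by the second squeeze then allows the secret one to be undone.

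The last step is modeled on reversible and catalytic computation (Bennett 1973; Buhrman et al. 2014). Storing data in the gaps of a shifted quantizer is familiar in information embedding (Chen and Wornell 2001).

In §2 we recall how to hide fixed points. In §3 we develop the storing and squeezing mappings, and in §4 we combine them. Section 5 treats volume-preserving mappings. Throughout, $O(\cdot)$ hides only absolute constants, products of Euclidean spaces carry the Euclidean product norm, and functions of one real variable act on vectors coordinatewise.

## 2. Mappings with hidden fixed points.

The following lemma is a Euclidean, randomized form of the construction of Hirsch, Papadimitriou and Vavasis (1989); compare Babichenko (2016) and Rubinstein (2016). We claim no novelty for it, and we include a proof of the form we need.

**LEMMA 2.1.** *For all integers $q,N\ge1$ there is a random $O(1)$-Lipschitzian mapping $H:\mathbb B_q\to\mathbb B_q$ with the following property. If $H$ is evaluated exactly at $N$ adaptively chosen points, the probability that one of them satisfies $|H(\xi)-\xi|<1/10$ is $O(N^2e^{-c_1q})$, where $c_1>0$ is absolute.*

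PROOF. Let $M=5N$, and let $v_0,\dots,v_M$ be independent uniform unit vectors. Outside an event of probability $O(N^2e^{-c_1q})$,
$$|\langle v_i,v_j\rangle|\le1/100\qquad(i\ne j).\tag{1}$$
Put $H=0$ if (1) fails, and assume (1) for now.

Let $\gamma$ be the piecewise linear curve with $\gamma(i)=v_i$, extended by constants outside $[0,M]$. By (1), convex combinations of two disjoint sets of at most three vertices are at distance at least $3/4$. Hence the set
$$I(\xi)=\{t\in[0,M]:|\xi-\gamma(t)|<0.3\}$$
has diameter at most $2$.

Let $D(\xi)$ be the distance from $\xi$ to the curve. When $D(\xi)\le0.25$, let $\bar t(\xi)$ be the average of $t\in[0,M]$ with weight $(0.3-|\xi-\gamma(t)|)_+$. Let $\lambda_1,\lambda_2$ be the continuous functions of $D$ that are linear between the following ranges:
$$\lambda_1=\begin{cases}1,&D\le0.2,\\0,&D\ge0.25,\end{cases}\qquad\lambda_2=\begin{cases}1,&D\le0.1,\\0,&D\ge0.2.\end{cases}$$
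Define
$$H(\xi)=(1-\lambda_1)v_0+\lambda_1\gamma(\bar t-4+8\lambda_2),\tag{2}$$
where the second term is omitted when $\lambda_1=0$.

Where $D\le0.25$, the total weight is bounded below by a positive absolute constant. If two such points are less than $0.05$ apart, their sets $I$ intersect, so both weights are supported in one interval of length $4$. Thus $|\bar t(\xi)-\bar t(\xi')|=O(|\xi-\xi'|)$ for such pairs. It follows that $H$ is $O(1)$-Lipschitzian.

We claim that $|H(\xi)-\xi|\ge0.1$ whenever $I(\xi)\subset[0,M-4]$.

- If $D\le0.1$, then $H(\xi)=\gamma(\bar t+4)$ with $\bar t+4\in[0,M]\setminus I(\xi)$.
- If $0.1\le D\le0.2$ or $D\ge0.25$, then $H(\xi)$ is on the curve, so its distance from $\xi$ is at least $D$. The same holds if $0.2<D<0.25$ and $\bar t\le5$.
- Otherwise $H(\xi)$ is a convex combination of $v_0,v_i,v_{i+1}$, where $i=\lfloor\bar t-4\rfloor$. Every $t\in I(\xi)$ satisfies $t\ge i+2$, so $|H(\xi)-\xi|\ge0.75-0.3$.

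This proves the claim.

Now, without assuming (1), consider the experiment in which the $k$th point $\xi_k$ is answered by formula (2) for the shorter curve through $v_0,\dots,v_{5k}$. Then $\xi_k$ is independent of the vertices $v_i$ with $i\ge5k-4$. Outside an event of probability $O(N^2e^{-c_1q})$, we have both (1) and
$$|\langle\xi_k,v_i\rangle|\le0.1\qquad\text{for all }k\text{ and all }i\ge5k-4.$$
Since $|\gamma(t)|\ge0.7$, this gives $|\xi_k-\gamma(t)|\ge0.7-1/7>0.3$ for $t\ge5k-4$. Therefore $I(\xi_k)\subset[0,5k-4]$, and the answer given equals $H(\xi_k)$. So the experiment coincides with the true run, and the claim applies to every $\xi_k$. ∎

## 3. Storing and squeezing mappings.

Let $V=\mathbb R^m$ with its usual norm, and let $W=\mathbb R^d$ with the normalized norm $\|v\|^2=d^{-1}\sum_iv_i^2$. We first record a standard property of random subspaces, in the spirit of Kashin (1977).

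**LEMMA 3.1.** *There is an absolute constant $\Lambda\ge1$ such that, for each $\theta\in(0,1)$, there are $\varepsilon_\theta,C_\theta>0$ with the following property. If $d\ge C_\theta m$, there is a linear isometry $B:V\to W$ such that for every unit vector $t$:*

(a) $\|(|Bt|-\Lambda)_+\|\le1/10$, *where the absolute value is taken coordinatewise;*

(b) *at most $\theta d$ coordinates of $Bt$ have modulus at most $\varepsilon_\theta$.*

PROOF. For a standard normal variable $g$, choose $\Lambda_0\ge1$ and $s>0$ with
$$\mathbb E(|g|-\Lambda_0)_+^2<40^{-2},\qquad\mathbb P(|g|\le4s)<\theta/2.$$
Let $G$ be a $d\times m$ matrix of independent standard normal variables. For a fixed unit vector $t$, Chernoff bounds show that the following hold outside an event of probability $3e^{-c_\theta d}$:

- $3/4\le\|Gt\|\le5/4$;
- $\|(|Gt|-\Lambda_0)_+\|\le1/40$;
- at most $\theta d/2$ coordinates of $Gt$ have modulus at most $4s$.

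Let $\nu=\min\{1/80,s\sqrt{\theta/2}\}$. The unit sphere has a $\nu$-net with at most $(3/\nu)^m$ points. If $C_\theta$ is large, some $G$ therefore has all three properties on the whole net. Its operator norm is then at most $2$, so each unit vector $t$ has a net point $t'$ with $\|Gt-Gt'\|\le2\nu$. These two vectors differ by more than $2s$ in at most $\theta d/2$ coordinates.

Hence for every unit $t$ we have $1/2\le\|Gt\|\le2$ and $\|(|Gt|-\Lambda_0)_+\|\le1/20$, and at most $\theta d$ coordinates of $Gt$ have modulus at most $2s$. Take $B$ to be any isometry onto the range of $G$, with $\Lambda=2\Lambda_0$ and $\varepsilon_\theta=s$. ∎

We fix the absolute constants
$$\beta=\frac1{(10\Lambda)^2},\quad\theta=\frac\beta{20},\quad\rho=\frac1{25},\quad b=\sqrt{\frac\theta{128}},\quad\varepsilon=\frac14\min\{\beta,\ b\rho\varepsilon_\theta\}.$$
We take $d=\lceil C_\theta m\rceil$ and let $B$ be given by Lemma 3.1. Its adjoint satisfies $B^*B=I$. For a positive integer $K$, put
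$$J=3K,\qquad r_j=2^{K+1-j},\qquad p_j=2(J+1)\Lambda r_j,\qquad\eta=\frac1{20(J+1)\Lambda}.$$
Note that $\eta p_j=r_j/10$. A real number is *settled* if it is within $\eta$ of an integer. The *defect* of $v\in W$ is the fraction of its coordinates that are not settled.

Let $g_j:\mathbb R\to\mathbb R$ be the continuous function of period $p_j$ that is the identity on $[-\Lambda r_j,\Lambda r_j]$ and has slope $-1/J$ on the rest of a period. The *storing mapping* $P:V\times W^J\to V\times W^J$ is defined by $P(t_0,w)=(t_J,w')$, where
$$w_j'=w_j+Bt_{j-1},\qquad t_j=t_{j-1}-B^*g_j(w_j')\qquad(j=1,\dots,J).\tag{3}$$
The next lemma shows that $P$ shrinks its first argument exponentially in $J$ on suitable inputs, although its Lipschitz constants grow only linearly.

**LEMMA 3.2.** *The mapping $P$ is a bijection, and $P$ and $P^{-1}$ are $O(J)$-Lipschitzian. If $|t_0|\le2^K$ and every $w_j/p_j$ has defect at most $\beta$, then $|t_J|\le4^{-K}$.*

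PROOF. The inverse is given by
$$t_{j-1}=t_J+\sum_{i\ge j}B^*g_i(w_i'),\qquad w_j=w_j'-Bt_{j-1},$$
and it is $O(J)$-Lipschitzian because each $g_i$ is $1$-Lipschitzian.

For $P$ itself, write
$$t_j=B^*\bigl(v-g_j(w_j+v)\bigr),\qquad v=Bt_{j-1}.\tag{4}$$
In each coordinate, the expression in parentheses has slope in $[0,1+1/J]$ as a function of $v$. The differences produced by two inputs therefore satisfy
$$|\Delta t_j|\le(1+1/J)|\Delta t_{j-1}|+\|\Delta w_j\|.$$
Thus $|\Delta t_j|\le3(|\Delta t_0|+\sqrt J\,\|\Delta w\|)$ for all $j$, and (3) gives the bound for $P$.

For the last assertion, it is enough to show that $|t_{j-1}|\le r_j$ implies $|t_j|\le r_j/2$. The function $a\mapsto a-g_j(a)$ is $2$-Lipschitzian and vanishes on $[-\Lambda r_j,\Lambda r_j]$. So if coordinate $i$ of $w_j/p_j$ is settled, then
$$|v_i-g_j(w_{ji}+v_i)|\le r_j/10+2(|v_i|-\Lambda r_j)_+.$$
At any other coordinate, the left side is at most $2\Lambda r_j+(|v_i|-\Lambda r_j)_+$. By (4) and Lemma 3.1(a),
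$$|t_j|\le\frac{r_j}{10}+\frac{2r_j}{10}+2\Lambda\sqrt\beta\,r_j=\frac{r_j}2.\qquad∎$$

To use Lemma 3.2, we must produce vectors of small defect by invertible means. Let $\varphi:\mathbb R\to\mathbb R$ be the increasing homeomorphism with $\varphi(a+1)=\varphi(a)+1$ that maps
$$[-\tfrac12+\varepsilon,\tfrac12-\varepsilon]\ \text{ onto }\ [-\eta,\eta],\qquad[\tfrac12-\varepsilon,\tfrac12+\varepsilon]\ \text{ onto }\ [\eta,1-\eta],$$
affinely on each interval. Then $\varphi$ is $O(1)$-Lipschitzian and $\varphi^{-1}$ is $O(J)$-Lipschitzian. The number $\varphi(a)$ is settled unless $a$ is within $\varepsilon$ of $\mathbb Z+\frac12$.

Before applying $\varphi$ we subtract a shift. Let $q\le m$, and regard $\mathbb R^q$ as a subspace of $V$. For $\xi\in\mathbb R^q$, let $y(\xi)\in W$ be the vector $bB\xi$ with each coordinate truncated to $[-1/8,1/8]$. The mapping $y$ is $1$-Lipschitzian. The next lemma shows that all the ineffective shifts for a given vector lie near one point, which can be chosen in a Lipschitzian way.

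**LEMMA 3.3.** *For each $\sigma\in[\beta,1]$ there is an $O(1)$-Lipschitzian mapping $\zeta_\sigma:W\to\mathbb B_q$ with the following property. If $v$ has defect at most $\sigma$, and $\xi\in\mathbb B_q$ satisfies $|\xi-\zeta_\sigma(v)|\ge1/10$, then $\varphi(v-y(\xi))$ has defect at most $0.6\sigma$.*

PROOF. For $\xi\in\mathbb B_q$, the truncation affects at most $64b^2d=\theta d/2$ coordinates. Together with Lemma 3.1(b), this shows that for $\xi,\xi'\in\mathbb B_q$,
$$|\xi-\xi'|\ge\rho\quad\Longrightarrow\quad\#\{i:|y_i(\xi)-y_i(\xi')|\le4\varepsilon\}\le2\theta d=\beta d/10.\tag{5}$$

Let $\psi:\mathbb R\to[0,1]$ be a $(1/\varepsilon)$-Lipschitzian function that equals $1$ within distance $\varepsilon$ of $\mathbb Z+\frac12$ and vanishes at distance $2\varepsilon$ or more. Put
$$a(v,\xi)=\frac1d\sum_i\psi\bigl(v_i-y_i(\xi)\bigr),\qquad X(v)=\{\xi\in\mathbb B_q:a(v,\xi)>0.55\sigma\}.$$
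The function $a$ is $(1/\varepsilon)$-Lipschitzian in $v$, and it bounds the defect of $\varphi(v-y(\xi))$ from above.

Suppose $v$ has defect at most $\sigma$. Its settled coordinates contribute nothing to $a(v,\xi)$. A coordinate that contributes to both $a(v,\xi)$ and $a(v,\xi')$ satisfies $|y_i(\xi)-y_i(\xi')|\le4\varepsilon$. So if $|\xi-\xi'|\ge\rho$, then (5) gives
$$a(v,\xi)+a(v,\xi')\le\sigma+\beta/10\le1.1\sigma.$$
Hence $X(v)$ has diameter at most $\rho$.

Let $U$ be the set of vectors $v$ with defect at most $\sigma$ and $\max_{\xi\in\mathbb B_q}a(v,\xi)\ge0.6\sigma$. For vectors outside $U$ the assertion holds whatever $\zeta_\sigma$ is, so we may assume that $U$ is nonempty. Put $s=\varepsilon\beta/25$. If $v,v'\in U$ and $\|v-v'\|\le s$, then every maximizer of $a(v',\cdot)$ belongs to $X(v)$.

Choose a maximal subset $U_0\subset U$ whose points are at least $\rho s/2$ apart. For $v\in U_0$, let $\zeta_\sigma(v)$ be a maximizer of $a(v,\cdot)$. Two points of $U_0$ at distance at most $s$ have images at distance at most $\rho$, and any two images are at distance at most $2$. So $\zeta_\sigma$ is $(2/s)$-Lipschitzian on $U_0$. Extend it to $W$ with the same constant by Kirszbraun's theorem, and project its values onto $\mathbb B_q$.

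For $v\in U$, choose $v'\in U_0$ within $\rho s/2$ of $v$. Then $\zeta_\sigma(v')\in X(v)$ and $|\zeta_\sigma(v)-\zeta_\sigma(v')|\le\rho$. Thus all of $X(v)$ lies within $2\rho<1/10$ of $\zeta_\sigma(v)$, which proves the lemma. ∎

## 4. Bijections that are hard to invert.

Let $L$ be the least integer with $0.6^L\le\beta$; it is an absolute constant. For $\ell=1,\dots,L$, write $\zeta^\ell$ for the mapping of Lemma 3.3 with $\sigma=0.6^{\ell-1}$. Take $m=JLq+1$, so that a vector $s\in V$ consists of blocks $s_{j\ell}\in\mathbb R^q$ and one last coordinate.

We use $s$ to specify shifts. For $w\in W^J$, define
$$v_{j0}=w_j/p_j,\qquad v_{j\ell}=\varphi\bigl(v_{j,\ell-1}-y(s_{j\ell}/p_j)\bigr),\qquad Q_s(w)=(p_jv_{jL})_{j=1}^J.\tag{6}$$
Each step is inverted by $v_{j,\ell-1}=\varphi^{-1}(v_{j\ell})+y(s_{j\ell}/p_j)$, and the factors $p_j$ cancel in Lipschitz estimates. Thus $(s,w)\mapsto(s,Q_s(w))$ is a bijection, and it and its inverse are $O(J^L)$-Lipschitzian.

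Given an $O(1)$-Lipschitzian mapping $H:\mathbb B_q\to\mathbb B_q$, define $\tau:W^J\to V$ as follows. Run the recursion (6), choosing at each step
$$s_{j\ell}=p_jH\bigl(\zeta^\ell(v_{j,\ell-1})\bigr).\tag{7}$$
Let $\tau(w)$ be the vector with these blocks and with last coordinate zero. Then $\tau$ is $O(1)$-Lipschitzian, and it can be computed from $JL$ values of $H$.

Finally, for $\omega\in[0,1]^d$, define a bijection of $V\times W^J$ by
$$\Theta_\omega(s,u)=P\Bigl(s,\bigl(p_j\varphi(u_j/p_j-\omega)\bigr)_{j=1}^J\Bigr).$$

On the space $E=V\times W^J\times V\times W^J$, with points $x=(s,u,t,w)$, let $F_0$ be the result of the following five operations, performed in order:

1. Replace $(s,u)$ by $\Theta_\omega(s,u)$.
2. Replace $s$ by $s+\tau(w)$.
3. Replace $(t,w)$ by $P(t,Q_s(w))$.
4. Exchange $s$ and $t$.
5. Replace $(s,u)$ by $\Theta_\omega^{-1}(s,u)$.

Each operation is a bijection of $E$ that is $K^{O(1)}$-Lipschitzian together with its inverse. The same is therefore true of $F_0$, for every $H$ and $\omega$.

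We compare $F_0$ with a mapping that does not depend on $\omega$:
$$T(s,u,t,w)=(s,u,\tau(w),\hat w),\qquad\text{where }(\hat t,\hat w)=P\bigl(t,Q_{\tau(w)}(w)\bigr).\tag{8}$$
Since the last coordinate of $\tau(w)$ vanishes, $T$ takes all its values in one hyperplane.

Call a point $x=(s,u,t,w)$ with $|x|\le2^K$ *ordinary* if

(i) each of the $JL$ points $\xi$ at which (7) evaluates $H$ satisfies $|H(\xi)-\xi|\ge1/10$, and

(ii) each vector $\varphi(u_j/p_j-\omega)$ has defect at most $\beta$.

**LEMMA 4.1.** *At every ordinary point, $|F_0(x)-T(x)|\le K^{O(1)}4^{-K}$.*

PROOF. Write $(\hat s,\hat u)=\Theta_\omega(s,u)$. By (ii) and Lemma 3.2, $|\hat s|\le4^{-K}$.

By (i) and Lemma 3.3, the vectors $v_{j\ell}$ produced by (6) and (7) have defect at most $0.6^\ell$. In particular, each $v_{jL}$ has defect at most $\beta$. So Lemma 3.2 also gives $|\hat t|\le4^{-K}$ in (8).

Let $\Phi$ be the composition of operations 2 through 5. Then
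$$F_0(x)=\Phi(\hat s,\hat u,t,w),\qquad\Phi(0,\hat u,t,w)=\bigl(\Theta_\omega^{-1}(\hat t,\hat u),\ \tau(w),\ \hat w\bigr),$$
whereas
$$T(x)=\bigl(\Theta_\omega^{-1}(\hat s,\hat u),\ \tau(w),\ \hat w\bigr).$$
The assertion follows because $\Phi$ and $\Theta_\omega^{-1}$ are $K^{O(1)}$-Lipschitzian. ∎

It remains to show that a method meets only ordinary points.

PROOF OF THEOREM 1.2. The dimension of $E$ is $2m+2Jd=O(K^2q)$. Choose the largest $q$ for which this is at most $n$. Since $n/K^2\ge K\ge K_0$, we have $q\ge c_2n/K^2$ for an absolute constant $c_2>0$.

Extend $F_0$ and $T$ by the identity on $n-\dim E$ further coordinates. Identify the resulting space isometrically with $\mathbb R^n$, in such a way that $z$ is the last coordinate vector of the second copy of $V$. Then
$$\langle T(x),z\rangle=0\qquad\text{for all }x.\tag{9}$$

Let $N=\lfloor\exp(cn/K^2)\rfloor$. Draw $H$ from Lemma 2.1, with $(N+2)JL$ in place of $N$. Independently, draw $\omega$ uniformly from $[0,1]^d$. Put
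$$F=F_0-F_0(0),\qquad T_0=T-T(0),$$
and define
$$\tilde F(x)=\begin{cases}T_0(x)&\text{if }|T_0(x)-F(x)|\le\delta,\\F(x)&\text{otherwise.}\end{cases}$$
For a suitable absolute $C$, we have $F\in\mathcal F_n(K^C)$, and $\tilde F$ is a $\delta$-oracle for $F$.

Given a method, run it with the answers $T_0(x)$. Consider the origin, the points evaluated in this run, and the returned point if it lies in $2^K\mathbb B_n$. There are at most $N+2$ of these points.

The run, together with the values of $T$ at these points, uses at most $(N+2)JL$ evaluations of $H$. By Lemma 2.1, all the points satisfy (i) outside an event of probability $O(N^2K^2e^{-c_1q})$.

The points are also independent of $\omega$, because $T_0$ is. For a fixed $u_j$, the coordinates of $\varphi(u_j/p_j-\omega)$ are unsettled independently, each with probability at most $2\varepsilon\le\beta/2$. By Hoeffding's inequality, all the points satisfy (ii) outside an event of probability $(N+2)Je^{-\beta^2d/2}$.

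We have $d\ge q\ge c_2n/K^2$ and $n/K^2\ge K$. So for small $c$ and large $K_0$, the two exceptional probabilities add up to at most $\exp(-cn/K^2)$.

Suppose neither exceptional event occurs. For large $K_0$, Lemma 4.1 gives $|F-T_0|\le\delta$ at all the points considered. The run is then identical to the true run with the oracle $\tilde F$. If the returned point $x$ lies in $2^K\mathbb B_n$, then (9) gives $|\langle F(x),z\rangle|\le\delta$. If it does not, then $|F(x)|\ge2^K/\kappa\ge2$. In both cases $|F(x)-z|\ge1-\delta$. ∎

The errors of the oracle can be absorbed into the mapping when the arguments have finitely many digits.

**COROLLARY 4.1.** *Let $K$ be sufficiently large, with $2K\le n^{1/3}$. There is a random mapping in $\mathcal F_n(2(2K)^C)$ with the following property. A method that uses at most $\exp(cn/(4K^2))$ exact values of it, at points of $2^{-K}\mathbb Z^n\cap2^K\mathbb B_n$, attains residual at most $1/2$ with probability at most $\exp(-cn/(4K^2))$.*

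PROOF. Take $(F,\tilde F)$ from Theorem 1.2 with $2K$ in place of $K$, so that $\kappa=(2K)^C$. On the grid, $\tilde F-F$ is bounded by $4^{-K}$ and is therefore $2^{1-K}$-Lipschitzian. By Kirszbraun's theorem and projection onto a ball, it extends to a mapping $R$ on $\mathbb R^n$ with the same two bounds.

Since $2^{1-K}\le1/(2\kappa)$, the contraction principle gives $F+R\in\mathcal F_n(2\kappa)$. The exact values of $F+R$ on the grid are those of $\tilde F$. Outside the exceptional event of Theorem 1.2, the residual of $F+R$ at the returned point is at least $1-2\cdot4^{-K}$. ∎

Our equations are variational conditions of the kind studied by Levy (2001, §4). Indeed, $F$ is the sum of the linear mapping $-\kappa I$ and the maximal monotone mapping $F+\kappa I$. The natural way to access a max hypomonotone multifunction is through its resolvent, and this does not remove the difficulty.

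**COROLLARY 4.2.** *In the setting of Theorem 1.2, suppose that a method may also request the values $(F+\lambda I)^{-1}(v)$ with accuracy $\delta$, for $\lambda\ge2\kappa$ and $|v|\le2^K$. These requests can be answered so that the conclusion of Theorem 1.2 holds for every method making at most $\exp(cn/K^2)/(2K+1)$ requests in all.*

PROOF. Start from $x^0=0$ and iterate $x^{k+1}=(v-\tilde F(x^k))/\lambda$. The iterates stay in $2^K\mathbb B_n$. Their distances $e_k$ from $(F+\lambda I)^{-1}(v)$ satisfy $e_0\le2^K$ and $e_{k+1}\le e_k/2+\delta/4$. Hence $e_{2K+1}\le\delta$, so each request can be answered with $2K+1$ evaluations of $\tilde F$. ∎

## 5. Volume-preserving mappings.

The mapping $\varphi$ compresses most of the volume of $W$ into a very small set. We now show that some such compression is needed to defeat randomized methods, but not deterministic ones.

Part (a) of Theorem 1.3 uses the grid walk of Applegate and Kannan (1991). The transfer of isoperimetric inequalities through Lipschitzian measure-preserving mappings has been used in sampling before, for example by Abbasi-Yadkori et al. (2017). We need two known inequalities.

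First, let $\nu$ be a log-concave probability measure on $\mathbb R^n$ whose root mean square distance from its mean is $D$. Then
$$\nu^+(A)\ge c_3D^{-1}\nu(A)(1-\nu(A))\tag{10}$$
for every Borel set $A$. Here $c_3>0$ is absolute and $\nu^+$ is the lower outer Minkowski content (Kannan, Lovász and Simonovits 1995; Bobkov 1999).

Second, consider a lazy reversible Markov chain on a countable set with stationary law $\pi$. If the stationary flow out of every set $X$ is at least $\chi\,\pi(X)(1-\pi(X))$, then the spectral gap is at least $\chi^2/8$ (Lawler and Sokal 1988).

PROOF OF THEOREM 1.3(a). Put
$$\Gamma_1=e^4\Gamma,\qquad r=\frac1{64\Gamma_1n},\qquad h=\frac r{\kappa\sqrt n}.$$
We may assume $\delta\le r$. Let $\nu$ be the probability measure with density proportional to $\exp(-|y-z|/r)$. Its mean distance from $z$ is $nr$, and its root mean square distance from $z$ is at most $2nr$. Define $\mu(A)=\nu(F(A))$. Since $F^{-1}$ is $\kappa$-Lipschitzian, (10) gives
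$$\mu^+(A)\ge\frac{c_3}{2\kappa nr}\,\mu(A)(1-\mu(A)).\tag{11}$$

Let $\pi$ be the probability measure on $h\mathbb Z^n$ proportional to $\exp(-|\tilde F(x)-z|/r)$. Let $C_x$ be the cube of side $h$ centered at $x$. On $C_x$ we have $|F-\tilde F(x)|\le2r$. The density of $\mu$ is proportional to $\exp(-|F-z|/r)|\det\nabla F|$. Therefore, almost everywhere on $C_x$, it lies between
$$\Gamma_1^{-1}h^{-n}\pi(x)\qquad\text{and}\qquad\Gamma_1h^{-n}\pi(x).\tag{12}$$

The method runs the lazy Metropolis walk for $\pi$ from the origin. With probability $1/2$ it stays where it is. Otherwise it proposes a uniformly chosen grid neighbor $x'$ of the current point $x$, and accepts with probability $\min\{1,\pi(x')/\pi(x)\}$. Each step uses at most one evaluation, and the weights of neighboring points differ by a factor of at most $e^3$.

For a finite set $X$ of grid points, apply (11) to the union of its cubes. With (12), this gives
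$$\frac{\Gamma_1}h\sum_{\substack{x\in X,\ x'\notin X\\|x-x'|=h}}\pi(x')\ \ge\ \frac{c_3}{2\kappa nr\,\Gamma_1^2}\,\pi(X)(1-\pi(X)).$$
So the flow condition holds with $\chi$ an absolute multiple of $\Gamma^{-3}\kappa^{-2}n^{-5/2}$. It extends to infinite sets by approximation.

The set $F(C_0)$ contains the ball of radius $h/(2\kappa)$ about the origin, on which the density of $\nu$ is at least $e^{-2/r}$. By (12), $\log(1/\pi(0))$ is therefore bounded by a polynomial in $n,\kappa,\Gamma$. After $k$ steps, the total variation distance from $\pi$ is at most $\pi(0)^{-1/2}\exp(-k\chi^2/8)$. This is below $1/8$ for some $k\le(2n\kappa\Gamma)^{C'}$. During these steps the walk stays in $k\mathbb B_n\subset\delta^{-1}\mathbb B_n$.

Finally, if $|F(x)-z|>1/2$, then $|F-z|>1/4$ throughout $C_x$. By (12) and Markov's inequality, the set of such grid points has $\pi$-measure at most $4\Gamma_1nr=1/16$. The last point of the walk therefore has the required property. ∎

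Part (b) follows from an interpolation lemma. It combines random projection, as in Johnson and Lindenstrauss (1984), with the shears of Klee (1955).

**LEMMA 5.1.** *There is an absolute constant $c_4>0$ such that the following holds for all large $n$. If $F\in\mathcal F_n(\kappa)$, and $X\subset\mathbb R^n$ contains the origin and has at most $e^{c_4n}$ points, then some volume-preserving $F'\in\mathcal F_n(25\kappa^2)$ agrees with $F$ on $X$.*

PROOF. Choose a uniformly random orthogonal decomposition $\mathbb R^n=E_1\oplus E_2$ with $\dim E_1=\lfloor n/2\rfloor$, and denote components by subscripts. For a fixed vector, the probability that one of its components has less than half its length is exponentially small in $n$. For small $c_4$, some decomposition therefore satisfies
$$|x_1-x_1'|\ge\tfrac12|x-x'|,\qquad|F_2(x)-F_2(x')|\ge\tfrac12|F(x)-F(x')|$$
for all $x,x'\in X$. Consequently the assignments
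$$f(x_1)=F_2(x)-x_2,\qquad g(F_2(x))=F_1(x)-x_1\qquad(x\in X)$$
are well defined and $4\kappa$-Lipschitzian. Extend them to $f:E_1\to E_2$ and $g:E_2\to E_1$ by Kirszbraun's theorem.

Let $F'$ be the shear $(x_1,x_2)\mapsto(x_1,x_2+f(x_1))$ followed by the shear $(x_1,x_2)\mapsto(x_1+g(x_2),x_2)$. Each shear preserves volume and is $5\kappa$-Lipschitzian together with its inverse. By construction, $F'=F$ on $X$. ∎

PROOF OF THEOREM 1.3(b). By Theorem 1.2, there is a pair $(F,\tilde F)$ on which the given method returns a point with residual at least $1-\delta$. Let $X$ consist of that point, the points evaluated, and the origin. For large $K_0$, Lemma 5.1 applies to $X$ and gives $F'$. The mapping that equals $\tilde F$ on $X$ and $F'$ elsewhere is a $\delta$-oracle for $F'$. With this oracle the method receives the same answers, so it returns the same point with the same residual. ∎

For $K=\lceil\log^2n\rceil$ and large $n$, both parts of Theorem 1.3 apply to the volume-preserving members of $\mathcal F_n(25\kappa^2)$. On this class, halving the residual takes polynomially many evaluations with randomization and $\exp(n^{1-o(1)})$ without it.

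## References

Abbasi-Yadkori, Y., P. L. Bartlett, V. Gabillon, A. Malek. 2017. Hit-and-run for sampling and planning in non-convex spaces. *Proc. 20th AISTATS*.

Anagnostides, I., G. Farina, T. Sandholm, B. H. Zhang. 2025. A polynomial-time algorithm for variational inequalities under the Minty condition. arXiv:2504.03432.

Applegate, D., R. Kannan. 1991. Sampling and integration of near log-concave functions. *Proc. 23rd ACM STOC*, 156–163.

Babichenko, Y. 2016. Query complexity of approximate Nash equilibria. *J. ACM* **63**, Article 36.

Bennett, C. H. 1973. Logical reversibility of computation. *IBM J. Res. Develop.* **17** 525–532.

Bobkov, S. G. 1999. Isoperimetric and analytic inequalities for log-concave probability measures. *Ann. Probab.* **27** 1903–1921.

Buhrman, H., R. Cleve, M. Koucký, B. Loff, F. Speelman. 2014. Computing with a full memory: Catalytic space. *Proc. 46th ACM STOC*, 857–866.

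Chen, B., G. W. Wornell. 2001. Quantization index modulation: A class of provably good methods for digital watermarking and information embedding. *IEEE Trans. Inform. Theory* **47** 1423–1443.

Dontchev, A. L., R. T. Rockafellar. 1996. Characterizations of strong regularity for variational inequalities over polyhedral convex sets. *SIAM J. Optim.* **6** 1087–1105.

Hirsch, M. D., C. H. Papadimitriou, S. A. Vavasis. 1989. Exponential lower bounds for finding Brouwer fixed points. *J. Complexity* **5** 379–416.

Johnson, W. B., J. Lindenstrauss. 1984. Extensions of Lipschitz mappings into a Hilbert space. *Contemp. Math.* **26** 189–206.

Kannan, R., L. Lovász, M. Simonovits. 1995. Isoperimetric problems for convex bodies and a localization lemma. *Discrete Comput. Geom.* **13** 541–559.

Kashin, B. S. 1977. Diameters of some finite-dimensional sets and classes of smooth functions. *Math. USSR-Izv.* **11** 317–333.

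Klee, V. L. 1955. Some topological properties of convex sets. *Trans. Amer. Math. Soc.* **78** 30–45.

Kummer, B. 1988. Newton's method for non-differentiable functions. J. Guddat et al., eds., *Advances in Mathematical Optimization*. Akademie-Verlag, 114–125.

Kummer, B. 1991. Lipschitzian inverse functions, directional derivatives, and applications in $C^{1,1}$ optimization. *J. Optim. Theory Appl.* **70**.

Lawler, G. F., A. D. Sokal. 1988. Bounds on the $L^2$ spectrum for Markov chains and Markov processes: A generalization of Cheeger's inequality. *Trans. Amer. Math. Soc.* **309** 557–580.

Levy, A. B. 2001. Lipschitzian multifunctions and a Lipschitzian inverse mapping theorem. *Math. Oper. Res.* **26** 105–118.

Ma, J., D. Sun. 2025. The Aubin property for generalized equations over $C^2$-cone reducible sets. arXiv:2509.14194.

Ouyang, W., A. Milzarek. 2026. From metric to strong metric regularity: A second subderivative criterion for definable prox-regular subdifferentials. arXiv:2611.17164.

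Robinson, S. M. 1980. Strongly regular generalized equations. *Math. Oper. Res.* **5** 43–62.

Rubinstein, A. 2016. Settling the complexity of computing approximate two-player Nash equilibria. *Proc. 57th IEEE FOCS*, 258–265.

Singer, Y., J. Vondrák. 2015. Information-theoretic lower bounds for convex optimization with erroneous oracles. *Adv. Neural Inform. Processing Systems* **28**.
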